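# PROPER EFFICIENCY AND STABILITY WITH INFINITELY MANY CONCAVE OR ANALYTIC CRITERIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benson and Morin proved that an efficient solution of a concave problem with $p$ criteria is properly efficient exactly when $p$ single-objective problems are stable. With infinitely many criteria this equivalence fails in general. We prove it, with Geoffrion's uniform trade-off bound, for two classes of problems in $n$ variables. The first has any number of concave criteria on a convex set, all but finitely many of which share a Lipschitz constant near the solution. The second has criteria that are jointly real analytic in the decision and an index, on an arbitrary compact feasible set. Here the index ranges over a compact set with nonempty interior in a connected domain. In the second class, almost every choice of $\lceil 3n/2\rceil$ stability tests decides proper efficiency, simultaneously for all compact feasible sets and all their efficient points. For $n\ge2$ this number cannot be reduced.

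## 1. INTRODUCTION

A vector maximization problem has infinitely many criteria when a decision is judged in every one of a continuum of scenarios, or at every instant of time. Geoffrion [7] calls an efficient solution proper if there is a constant $M$ such that every gain in one criterion is at most $M$ times the loss in some other. For finitely many concave criteria, Benson and Morin [3, Theorem 1] characterized this property by the stability of the problems in which one criterion is maximized while the others may not decrease. Huang and Yang [9] removed concavity and used a single scalar problem. Pourkarimi and Karimi [11] related stability to the growth of unbounded trade-offs. These results concern finitely many criteria.

Winkler [16] studied Geoffrion's definition in spaces of continuous functions. Engau [5, 6] showed that its usual characterizations, including the one by weighted sums, are in general false for infinitely many criteria. He therefore modified the definition so that the bound may depend on the criterion. The theorem of [3] meets the same obstacle: each stable problem supplies its own constant, and these constants may be unbounded.

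In § 3 we show that they are bounded in two settings with finitely many decision variables.

* Theorem 1 treats arbitrarily many concave criteria under a local Lipschitz condition. The condition is vacuous for finitely many criteria, so the theorem contains that of [3]. Under continuity and integrability assumptions it also gives a single test of the kind found in [9]. Geoffrion's weighted-sum theorem follows for compact continuous families that are concave on an open convex set containing the feasible set.
* Theorem 2 treats analytic families on compact feasible sets, without convexity. It replaces the continuum of tests by $\lceil 3n/2\rceil$ generic ones, chosen before the feasible set and the solution are known. This number is optimal for $n\ge2$.

The idea of sampling an analytic family generically comes from Sontag [13], who proved that $2n+1$ experiments distinguish $n$-dimensional parameters; see also [1, 2]. Those results decide whether two outcomes are equal. Here limiting ratios of outcomes must be controlled, and the optimal count is different. The examples in § 4 establish sharpness and show why the main hypotheses are needed. A summary is given in § 5.

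## 2. THE PROBLEM WITH ARBITRARILY MANY CRITERIA: DEFINITIONS AND PRELIMINARIES

Let $X\subseteq\mathbb R^n$ be nonempty, let $J$ be a set with at least two elements, and let $f_j:X\to\mathbb R$ for $j\in J$. We study

$$\text{VMAX: } (f_j(x))_{j\in J}\quad\text{subject to } x\in X. \tag{P}$$

Given $x^0\in X$, write

$$\varphi_j(x)=f_j(x)-f_j(x^0),\qquad \ell(x)=\sup_{j\in J}\max\{0,-\varphi_j(x)\}\in[0,\infty].$$

Thus $\ell(x)$ measures the worst loss in moving from $x^0$ to $x$, and $\varphi_j\ge-\ell$ for every $j$.

DEFINITION 1. The point $x^0$ is *efficient* if every $x\in X$ with $\varphi_j(x)\ge0$ for all $j$ has $\varphi_j(x)=0$ for all $j$.

DEFINITION 2. An efficient point $x^0$ is *properly efficient* if there is $M>0$ such that, whenever $k\in J$, $x\in X$ and $\varphi_k(x)>0$, some $j\in J$ satisfies $\varphi_k(x)\le -M\varphi_j(x)$.

For $k\in J$, the test problem of [3] is

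$$\max f_k(x)\quad\text{subject to } x\in X,\quad \varphi_j(x)\ge0\ \ (j\ne k). \tag{$P_k$}$$

If $\mu$ is a probability measure on $J$ for which all the functions $j\mapsto f_j(x)$ are integrable, put $f_\mu=\int f_j\,d\mu(j)$ and $\varphi_\mu=f_\mu-f_\mu(x^0)$. We also consider

$$\max f_\mu(x)\quad\text{subject to } x\in X,\quad \varphi_j(x)\ge0\ \ (j\in J). \tag{$P_\mu$}$$

DEFINITION 3. For either problem, let $v(y)$ be the supremum of the objective when the constraints $\varphi_j\ge0$ are replaced by $\varphi_j\ge y_j$. The problem is *stable* if $v(0)$ is finite and there is $M>0$ with $v(y)\le v(0)+M\|y\|_\infty$ for every bounded family $y=(y_j)$.

For finite $J$ this is the one-sided stability of Geoffrion [8], on which the proofs in [3] rest. The following elementary lemma requires no convexity.

LEMMA 1. *Let $x^0$ be efficient.*

(1) *$(P_k)$ is stable if and only if $\varphi_k\le M_k\ell$ on $X$ for some $M_k>0$. The same holds with $\mu$ in place of $k$.*

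(2) *$x^0$ is properly efficient if and only if there is one $M>0$ with $\varphi_k\le M\ell$ on $X$ for all $k\in J$.*

PROOF. (1) Efficiency gives $v(0)=f_k(x^0)$. A point $x$ with $\ell(x)<\infty$ is feasible for the perturbation $y_j\equiv-\ell(x)$, so stability implies the inequality. Conversely, if $x$ is feasible for $y$ and $\varphi_k(x)>0$, then $\ell(x)\le\|y\|_\infty$. Hence the inequality implies stability. The argument for $(P_\mu)$ is the same.

(2) Definition 2 implies the inequality. Conversely, if $0<\varphi_k(x)\le M\ell(x)$, then some $j$ has $-\varphi_j(x)>\varphi_k(x)/(2M)$. ∥

For finite $J$ one may take $M=\max_k M_k$. Our task is to obtain a uniform constant when $J$ is infinite, and to obtain it from few tests.

## 3. STABILITY CONDITIONS EQUIVALENT TO PROPER EFFICIENCY

### Concave criteria

Let $X$ be convex and every $f_j$ concave. Then $\ell$ is convex and $\ell(x^0)=0$. Put $X_\rho=\{x\in X:|x-x^0|\le\rho\}$ for $\rho>0$, and

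$$L=\{a\in\mathbb R^n:\ \text{for some } c>0,\ \ |a\cdot(x-x^0)|\le c\,\ell(x)\ \text{ for all } x\in X\}.$$

This is a linear subspace. By expanding in an orthonormal basis of $L$, we obtain $\kappa>0$ such that

$$|a\cdot(x-x^0)|\le\kappa K\ell(x)\qquad(x\in X,\ a\in L,\ |a|\le K,\ K>0). \tag{1}$$

The next lemma carries this uniformity over to concave functions.

LEMMA 2. *Let $\psi:X\to\mathbb R$ be concave and $K$-Lipschitz on $X_\rho$, where $K>0$. If $-\ell\le\psi\le M\ell$ on $X$ for some $M>0$, then $\psi\le\kappa K\ell$ on $X$.*

PROOF. Translate so that $x^0=0$, and note that $\psi(0)=0$. The function

$$\hat\psi(x)=\sup_{z\in X_\rho}\{\psi(z)-K|x-z|\}$$

is finite, concave and $K$-Lipschitz on $\mathbb R^n$, and it agrees with $\psi$ on $X_\rho$. The open convex set $\{(x,\alpha):\alpha<\hat\psi(x)\}$ is therefore disjoint from the convex set $\{(x,\alpha):x\in X_\rho,\ \alpha\ge M\ell(x)\}$. A separating hyperplane passes through the origin, and it is not vertical because $\hat\psi$ is finite everywhere. Hence there is $a\in\mathbb R^n$ with

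$$\hat\psi(x)\le a\cdot x\quad(x\in\mathbb R^n),\qquad a\cdot x\le M\ell(x)\quad(x\in X_\rho).$$

The first inequality gives $a\cdot x\ge-K|x|$ for all $x$, so $|a|\le K$. For any $x\in X$ and small $\theta>0$,

$$\theta\psi(x)\le\psi(\theta x)\le\theta\,a\cdot x\le M\ell(\theta x)\le\theta M\ell(x).$$

Thus $-\ell(x)\le\psi(x)\le a\cdot x\le M\ell(x)$ throughout $X$. It follows that $a\in L$, and (1) completes the proof. ∥

We use the following condition.

**(L)** *There are a finite set $J_0\subseteq J$ and numbers $K,\rho>0$ such that every $f_j$ with $j\notin J_0$ is $K$-Lipschitz on $X_\rho$.*

For finite $J$, condition (L) holds with $J_0=J$. It holds with $J_0=\emptyset$ if the criteria are concave on an open convex set $U\supseteq X$ and $\sup_j|f_j(x)|<\infty$ for each $x\in U$. Indeed, such a family has a common Lipschitz constant on each compact subset of $U$ [12, Theorem 10.6].

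THEOREM 1. *Let $J$ be arbitrary, let the $f_j$ be concave on the convex set $X\subseteq\mathbb R^n$, and let $x^0$ be an efficient point at which* (L) *holds.*

(1) *$x^0$ is properly efficient if and only if $(P_k)$ is stable for every $k\in J$.*

(2) *Suppose that $J$ is a metric space and that $\mu$ is a Borel probability measure giving positive mass to every nonempty open set and to every point of $J_0$. Suppose that $j\mapsto f_j(x)$ is continuous and $\mu$-integrable for each $x\in X$. Then $x^0$ is properly efficient if and only if $(P_\mu)$ is stable.*

(3) *Suppose that each $f_j$ is defined near $x^0$ and differentiable at $x^0$. Choose $S\subseteq J$ so that the vectors $\nabla f_k(x^0)$, $k\in S$, span the same space as all the gradients at $x^0$; at most $n$ indices are needed. Then $x^0$ is properly efficient if and only if $(P_k)$ is stable for every $k\in S$.*

PROOF. In each part, necessity follows from Lemma 1, after integration in the case of (2). We prove sufficiency.

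(1) By Lemma 1, $-\ell\le\varphi_k\le M_k\ell$ for every $k$. Lemma 2 replaces $M_k$ by $\kappa K$ for all $k\notin J_0$. Only finitely many constants remain, so Lemma 1(2) applies.

(2) Let $\varphi_\mu\le M\ell$. For a Borel set $O$ of positive mass, put $\psi_O=\mu(O)^{-1}\int_O\varphi_j\,d\mu(j)$. Since every $\varphi_j\ge-\ell$,

$$-\ell\le\psi_O\le\frac{M+1}{\mu(O)}\,\ell .$$

Taking $O=\{k\}$ shows that $(P_k)$ is stable for $k\in J_0$. For $k\notin J_0$, let $O$ be an open ball about $k$ that misses $J_0$. Then $\psi_O$ is concave and is $K$-Lipschitz on $X_\rho$, so $\psi_O\le\kappa K\ell$ by Lemma 2. As the radius tends to zero, $\psi_O\to\varphi_k$ pointwise. Hence $\varphi_k\le\kappa K\ell$, and part (1) applies.

(3) Again take $x^0=0$. Concavity gives $-\ell(x)\le\varphi_j(x)\le\nabla f_j(0)\cdot x$ for all $j$ and $x\in X$. For $k\in S$ and $0<\theta\le 1$, stability gives $\varphi_k(\theta x)\le\theta M_k\ell(x)$, whence $\nabla f_k(0)\cdot x\le M_k\ell(x)$. So these gradients lie in $L$, and therefore all the gradients do. Every $\varphi_j$ is then bounded above by a multiple of $\ell$, and part (1) applies. ∥

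COROLLARY 1. *Let $J$ be a compact metric space. Let the $f_j$ be concave on an open convex set $U\subseteq\mathbb R^n$ containing the convex set $X$, and let $j\mapsto f_j(x)$ be continuous for each $x\in U$. Then $x^0\in X$ is properly efficient if and only if it maximizes $f_\mu$ over $X$ for some Borel probability measure $\mu$ with support $J$.*

PROOF. Condition (L) holds with $J_0=\emptyset$. A maximizer of such an $f_\mu$ is efficient, because a nonzero, nonnegative continuous function has positive $\mu$-integral. It also satisfies $\varphi_\mu\le0$, so Theorem 1(2) makes it properly efficient.

The converse is the customary separation argument. Choose a probability measure $\nu$ with support $J$, and $M>0$ with $\varphi_\nu\le M\ell$. Put $w_x(j)=\varphi_\nu(x)+M\varphi_j(x)$. If $\ell(x)>0$, then $w_x(j)\le0$ at an index attaining the worst loss. If $\ell(x)=0$, then $w_x=0$ by efficiency. Thus the convex set $\{w\in C(J):w\le w_x\text{ for some }x\in X\}$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu'$ with $\varphi_\nu+M\varphi_{\nu'}\le0$ on $X$. Take $\mu=(\nu+M\nu')/(1+M)$. ∥

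For these problems, then, weighted sums characterize Geoffrion's original notion, and the modification of [5, 6] is not required.

### Analytic criteria

We now drop concavity and convexity and assume the following.

**(A)** *$\Omega\subseteq\mathbb R^m$ is open and connected, $J\subset\Omega$ is compact with nonempty interior, $U\subseteq\mathbb R^n$ is open, and $f_j=f(j,\cdot)$ for a real analytic function $f:\Omega\times U\to\mathbb R$.*

We use three facts about globally subanalytic sets and maps, which we call *definable*; see [14, 15].

(F1) Semialgebraic sets are definable, as is the restriction to a compact box of a function analytic near that box. Definability is preserved by finite Boolean operations and by quantification over real variables. A definable set with empty interior has Lebesgue measure zero.

(F2) A definable family of nonempty sets has a definable selection.

(F3) Let $W$ be an open box and let $\xi:W\times(0,1)\to\mathbb R^n$ be bounded and definable. Then there are a nonempty open box $W'\subseteq W$, an integer $q\ge1$ and $\delta>0$ such that $\xi(\tau,s^q)$ extends analytically from $W'\times(0,\delta)$ to $W'\times(-\delta,\delta)$. This is Pawłucki's Puiseux theorem with parameters [10], applied after analytic cell decomposition; see also [14, § 1.8].

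We shall see that an improperly efficient point which passes the tests produces a nonzero, nonnegative analytic function of the index that vanishes at every tested index. Such zeros are at least double. The next lemma counts the dimensions they require.

LEMMA 3. *Let $E\ne\{0\}$ be a finite-dimensional linear space. For $i=1,\dots,d$, let $R_i$ be a linear map from $E$ to the analytic functions on an open interval $I_i$. Suppose that for each $\theta$ in a nonempty open box in $\prod_i I_i$ there is $w\in E$ such that*

$$R_iw\not\equiv0,\qquad (R_iw)(\theta_i)=(R_iw)'(\theta_i)=0\qquad(i=1,\dots,d).$$

*Then $\dim E\ge2d+1$.*

PROOF. The case $d=0$ is trivial. Let $d\ge1$. The space $R_dE$ has dimension at least two, since otherwise a nonzero analytic function would vanish on an interval. The Wronskian of two independent members of $R_dE$ does not vanish identically on any interval. Fix $\theta_d$, in the last side of the box, at which it is nonzero. The conditions $(R_dw)(\theta_d)=(R_dw)'(\theta_d)=0$ define a subspace of codimension two. This subspace is nonzero and satisfies the hypothesis for $R_1,\dots,R_{d-1}$. The result follows by induction. ∥

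Call a nonempty finite union of closed, nondegenerate boxes with rational vertices a *block*. Fix a block $T$ with $J\subseteq T\subset\Omega$, and put

$$\Delta(t;x,z)=f(t,x)-f(t,z),\qquad D(x,z)=\max_{t\in T}|\Delta(t;x,z)|.$$

DEFINITION 4. Let $Q\subset\operatorname{int}J$ and $C\subset U$ be blocks. A tuple $\tau\in(\operatorname{int}Q)^N$ is *exceptional at* $z\in C$ if for every $\varepsilon\in(0,1)$ there is $x\in C$ with

$$
\begin{gathered}
0<D(x,z)\le\varepsilon,\qquad \Delta(t;x,z)\ge-\varepsilon D(x,z)\quad(t\in Q),\\
|\Delta(\tau_i;x,z)|\le\varepsilon D(x,z)\quad(i=1,\dots,N).
\end{gathered}\tag{2}
$$

Let $B_z(Q,C)$ be the set of these tuples, and let $B(Q,C)=\bigcup_{z\in C}B_z(Q,C)$.

LEMMA 4. *Assume* (A). *If $N\ge\lceil3n/2\rceil$, then $B(Q,C)$ has measure zero. If $N\ge n$, then each $B_z(Q,C)$ has measure zero.*

PROOF. These sets are definable by (F1). It suffices to bound $N$ on the assumption that one of them contains a nonempty open box $W$.

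(a) *A limiting direction.* By (F2), choose definable $z(\tau)$ and $\xi(\tau,\varepsilon)$ in $C$ that satisfy (2) for $\tau\in W$ and $0<\varepsilon<1$. In the case of $B_z(Q,C)$, take $z(\tau)=z$. By (F3), after shrinking $W$, the map $x(\tau,s)=\xi(\tau,s^q)$ extends analytically to $W\times(-\delta,\delta)$. Since $x(\tau,0)\in C$, we may shrink again so that its values lie in $U$. Put

$$F(t,\tau,s)=f(t,x(\tau,s)),\qquad h(t,\tau)=F(t,\tau,0).$$

Letting $s\downarrow0$ in the first condition of (2) gives $h(\cdot,\tau)=f(\cdot,z(\tau))$ on $T$, and hence on the connected set $\Omega$. The same condition shows that $F-h\not\equiv0$. Thus, for some integer $\lambda\ge1$ and some analytic $G$,

$$F=h+s^\lambda G,\qquad g(t,\tau):=G(t,\tau,0)\not\equiv0. \tag{3}$$

Shrink $W$ so that $g(\cdot,\tau)\not\equiv0$ for every $\tau\in W$. For fixed $\tau$ we have $D(x(\tau,s),z(\tau))=O(s^\lambda)$. Dividing the other conditions of (2) by $s^\lambda$ and letting $s\downarrow0$ yields

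$$g(t,\tau)\ge0\quad(t\in Q),\qquad g(\tau_i,\tau)=0\quad(i=1,\dots,N). \tag{4}$$

(b) *Restriction to segments.* Fix $\tau^0\in W$. The function $g(\cdot,\tau^0)$ does not vanish identically near any point. We can therefore choose segments $\gamma_i(\theta)=\tau^0_i+\theta e_i$, $|\theta|<2$, in $\operatorname{int}Q$ with $g(\gamma_i(1),\tau^0)\ne0$. Substitute $\tau=(\gamma_1(\sigma_1),\dots,\gamma_N(\sigma_N))$, and regard $F,G,h,g$ as functions of $\sigma$ in a small neighborhood of $0\in\mathbb R^N$. By (4) and continuity, for all such $\sigma$ and all $i$,

$$\theta\mapsto g(\gamma_i(\theta),\sigma)\ \text{ is nonzero at }1\text{ and vanishes with its derivative at }\sigma_i. \tag{5}$$

(c) *A rank bound.* For an analytic function $H(t,\sigma)$, $t\in\Omega$, define its rank at $\sigma$ as the dimension of the span of the functions $\partial_{\sigma_b}H(\cdot,\sigma)$. Near a point where the rank has its maximal value $r$, there are analytic coordinates $(u,v)$, with $u\in\mathbb R^r$, in which $H$ is independent of $v$. To see this, choose $t_1,\dots,t_r$ so that the differentials $d_\sigma H(t_a,\sigma)$ are independent at that point. They remain independent nearby, and by maximality they span all the $d_\sigma H(t,\sigma)$. It then suffices to complete $u_a=H(t_a,\sigma)$ to coordinates on a box.

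Apply this to $h$, and let $r$ be its maximal rank. Fix $u$. The space $V=\operatorname{span}_a\{\partial_{u_a}h(\cdot,u)\}$ has dimension $r$. Write $g_v=g(\cdot,u,v)$, where $v$ ranges over a box in $\mathbb R^{N-r}$, and put

$$A_v=V+\mathbb Rg_v+\operatorname{span}_b\{\partial_{v_b}g_v\}.$$

For $s\ne0$, the chain rule shows that

$$\partial_{u_a}F,\qquad \lambda^{-1}s^{1-\lambda}\partial_sF,\qquad s^{-\lambda}\partial_{v_b}F,$$

as functions of $t$, all lie in the span of the $n$ functions $\partial_{x_i}f(\cdot,x(\tau,s))$. By (3), as $s\to0$ they converge pointwise to $\partial_{u_a}h$, $g_v$ and $\partial_{v_b}g_v$, respectively. Every determinant of order $n+1$ formed from their values vanishes, and this passes to the limit. Hence

$$\dim A_v\le n. \tag{6}$$

(d) *A fixed linear space.* We find a nonempty submanifold $\Lambda$ of the $\sigma$-space, of dimension $d\ge N-n$, and a space $E$ of analytic functions on $\Omega$ with $\dim E\le n$, such that $g(\cdot,\sigma)\in E$ for all $\sigma\in\Lambda$.

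*Case 1. $g_v\in V$ for every $v$.* Let $E=V$, and let $\Lambda$ be the slice on which $u$ has its fixed value. By (6), $r\le n$, so $d=N-r\ge N-n$.

*Case 2. $g_{v^0}\notin V$ for some $v^0$.* Choose points $t_1,\dots,t_r$ and a basis $w_1,\dots,w_r$ of $V$ with $w_a(t_b)=\delta_{ab}$. The projection $\pi w=w-\sum_a w(t_a)w_a$ has kernel $V$. Choose $t^*$ with $(\pi g_{v^0})(t^*)\ne0$. For $v$ near $v^0$ define the analytic function

$$H(\cdot,v)=\frac{\pi g_v}{(\pi g_v)(t^*)}.$$

Both $H(\cdot,v)$ and its first derivatives in $v$ belong to $\pi A_v$, which has dimension at most $n-r$. The derivatives vanish at $t^*$, whereas $H(t^*,v)=1$. So $H$ has rank at most $n-r-1$. By the first paragraph of (c), $H(\cdot,v)$ equals a fixed function $H_0$ on a submanifold $\Lambda$ of the slice, of dimension

$$d\ge(N-r)-(n-r-1)=N-n+1. \tag{7}$$

Take $E=V+\mathbb RH_0$. By (6), $\dim E=r+1\le n$.

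(e) *The count.* Some $d$ of the original coordinates $\sigma_i$ form local coordinates on $\Lambda$, and so range over an open box. For these indices put $R_iw=w\circ\gamma_i$. By (5) and Lemma 3,

$$2d+1\le\dim E\le n.$$

Therefore $N\le n+d\le n+\lfloor(n-1)/2\rfloor=\lceil3n/2\rceil-1$, which proves the first assertion.

If $z$ is fixed, then $h$ does not depend on $\sigma$, so $r=0$ and $V=\{0\}$. Case 2 must occur, with $\dim E=1$. Thus $d=0$, and (7) gives $N\le n-1$. ∥

We can now state the main result for analytic criteria.

THEOREM 2. *Assume* (A).

(1) *Let $N=\lceil3n/2\rceil$. There is a set $Z\subset(\operatorname{int}J)^N$ of measure zero such that each $(k_1,\dots,k_N)\in(\operatorname{int}J)^N\setminus Z$ has the following property. For every compact $X\subset U$ and every efficient solution $x^0$ of* (P), *the point $x^0$ is properly efficient if and only if $(P_{k_1}),\dots,(P_{k_N})$ are stable.*

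(2) *If $x^0\in U$ is fixed in advance, the same holds with $N=n$, for a null set $Z$ depending on $x^0$ and for all compact $X\subset U$ in which $x^0$ is efficient.*

(3) *For every $n\ge2$, both numbers are optimal. In each case there is a polynomial $f$, with $J=[0,1]$, for which no smaller set of indices has the stated property.*

*In particular, under* (A), *an efficient point of a compact set $X\subset U$ is properly efficient if and only if every $(P_k)$ is stable.*

PROOF. (1) Let $Z$ be the union of the sets $B(Q,C)$ over the countably many pairs of blocks. It has measure zero by Lemma 4. Proper efficiency implies stability by Lemma 1.

Conversely, let $\tau=(k_1,\dots,k_N)\in(\operatorname{int}J)^N$. Suppose that these $N$ problems are stable at an efficient point $x^0$ of a compact set $X$, and that $x^0$ is not properly efficient. We show that $\tau\in Z$. Choose blocks with $X\subseteq C\subset U$ and $k_1,\dots,k_N\in\operatorname{int}Q\subset Q\subset\operatorname{int}J$.

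By Lemma 1(2), for $\nu=1,2,\dots$ there are $x_\nu\in X$ and $j_\nu\in J$ with $\varphi_{j_\nu}(x_\nu)>\nu\ell(x_\nu)$. Hence

$$D_\nu:=D(x_\nu,x^0)>\nu\,\ell(x_\nu)\ge0.$$

Since $D_\nu$ is bounded, $\ell(x_\nu)\to0$. Pass to a subsequence with $x_\nu\to\bar x\in X$. Then $\varphi_j(\bar x)\ge0$ for all $j\in J$, so $\varphi_j(\bar x)=0$ by efficiency. As $J$ has interior points and $\Omega$ is connected, $f(\cdot,\bar x)=f(\cdot,x^0)$ on $\Omega$. Thus $D_\nu\to0$.

For $t\in Q$ we have $\Delta(t;x_\nu,x^0)\ge-\ell(x_\nu)\ge-D_\nu/\nu$. Stability of the $N$ problems gives a constant $M\ge1$ with

$$|\Delta(k_i;x_\nu,x^0)|\le M\ell(x_\nu)\le MD_\nu/\nu\qquad(i=1,\dots,N).$$

For any $\varepsilon$, conditions (2) therefore hold with $z=x^0$ and $x=x_\nu$ once $\nu$ is large. So $\tau\in B_{x^0}(Q,C)\subseteq Z$.

(2) Repeat the argument, taking for $Z$ the union of the sets $B_{x^0}(Q,C)$ with $x^0\in C$.

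(3) This is proved in Examples 1 and 2 below. ∥

Thus $\lceil3n/2\rceil$ indices drawn independently and uniformly from $\operatorname{int}J$ give, with probability one, a complete test of proper efficiency. The same indices remain valid when the compact feasible set or the efficient point is changed.

## 4. EXAMPLES

In each example, stability and proper efficiency are checked by Lemma 1.

### Example 1

We show that $\lceil3n/2\rceil$ tests are needed in Theorem 2(1). Let $n\ge2$, $J=[0,1]$, and

$$f(t,x)=p_x(t)^3,\qquad p_x(t)=t^n+x_nt^{n-1}+\dots+x_1 .$$

Put $d=\lfloor(n-1)/2\rfloor$, and let $S\subset J$ be any set of $n+d=\lceil3n/2\rceil-1$ indices; a smaller set may first be enlarged. There are a monic polynomial $p$ of degree $n$, a nonzero polynomial $q$ of degree at most $n-1$, and $t^*\in J$ such that

$$q\ge0\text{ on }J,\qquad pq=0\text{ on }S,\qquad q(t^*)=0\ne p(t^*).$$

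For $n\ge3$, let $n$ points of $S$ be the roots of $p$, let $q=\prod(t-k)^2$ over the other $d$ points, and let $t^*$ be one of the latter. For $n=2$, let $q(t)=t$ and $t^*=0$, and let the roots of $p$ be the nonzero points of $S$, repeated if necessary.

Define $x(s)$ by $p_{x(s)}=p+sq-s^2$. Let $X=\{x(s):0\le s\le1\}$ and $x^0=x(0)$. Then

$$\varphi_t(x(s))=\bigl(p(t)+sq(t)-s^2\bigr)^3-p(t)^3 .$$

The inequality $a^2+ab+b^2\ge\frac34a^2$ gives $\varphi_{t^*}(x(s))\le-\frac34p(t^*)^2s^2$, so $x^0$ is efficient. Together with $q\ge0$, it gives

$$c_1s^2\le\ell(x(s))\le c_2s^2$$

for positive constants $c_1,c_2$.

Let $k\in S$. If $q(k)=0$, then $\varphi_k\le0$. If $p(k)=0$, then $\varphi_k(x(s))\le q(k)^3s^3$. In both cases $(P_k)$ is stable. But at an index $t\in J$ with $p(t)q(t)\ne0$ we have $\varphi_t(x(s))=3p(t)^2q(t)s+O(s^2)$, which no multiple of $\ell$ bounds. Hence $x^0$ passes all the tests in $S$ and is improperly efficient.

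### Example 2

We show that $n$ tests are needed at a fixed point. Let $n\ge2$, $J=[0,1]$, $x^0=0$, and

$$f(t,x)=r_x(t)^2-|x|^4,\qquad r_x(t)=x_1+x_2t+\dots+x_nt^{n-1}.$$

Given a set $S$ of $n-1$ indices, choose a unit vector $w$ with $r_w=0$ on $S$, and let $X=\{sw:0\le s\le1\}$. For $k\in S$ we have $\varphi_k(sw)=-s^4=-\ell(sw)$. So $x^0$ is efficient and these problems $(P_k)$ are stable. Where $r_w(t)\ne0$ the gain has order $s^2$, so $x^0$ is improperly efficient.

The number $n$ in Theorem 1(3) is also optimal. Take $f_j(x)=x_j$ for $j=1,\dots,n$, and suppose that index $k$ is not tested. On the convex set $X=\{x:x_j\le-x_k^2\text{ for }j\ne k\}$ the origin is efficient, and $(P_k)$ is the only unstable problem.

### Example 3

In each of the following problems, $x^0=0$ is efficient and every $(P_k)$ is stable, but $x^0$ is not properly efficient.

(a) *Condition* (L) *cannot be omitted from Theorem 1.* On $X=[0,1]$ take $f_0(x)=-x$ and $f_j(x)=\min\{jx,1/j\}$ for $j=1,2,\dots$. These criteria are concave and uniformly bounded. Here $\ell(x)=x$, and the least constant for index $j\ge1$ is $M_j=j$.

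(b) *Finite dimension is needed in Theorem 1.* On the Hilbert space of square-summable sequences, take the criteria $x_i/i$ and $-x_i/i^2$ for $i=1,2,\dots$. All are linear and $1$-Lipschitz, and the two with subscript $i$ are bounded above by $i\,\ell$. At the $i$th unit vector the gain is $1/i$, while $\ell=1/i^2$.

(c) *Smoothness cannot replace concavity or analyticity.* Let $\beta:\mathbb R\to[0,1]$ be infinitely differentiable and supported in $[1,2]$, with $\beta(3/2)=1$. Take $J=X=[0,1]$ and

$$f(t,x)=e^{-1/x}\beta(t/x)-e^{-2/x}\quad(x>0),\qquad f(t,x)=0\quad(x\le0).$$

This function is infinitely differentiable on $\mathbb R^2$, so (L) holds. We have $\ell(x)=e^{-2/x}$ for $x>0$, $\varphi_0=-\ell$, and $\varphi_t\le e^{2/t}\ell$ for $t>0$. At $t=3x/2$ the ratio $\varphi_t(x)/\ell(x)$ is $e^{1/x}-1$, which is unbounded as $x\downarrow0$.

(d) *Compactness of $X$ cannot be replaced by closedness in Theorem 2.* Take $J=[0,1]$, $X=[0,\infty)$ and $f(t,x)=tx^3e^{-tx}-x$. Then $\ell(x)=x$ and $\varphi_0=-\ell$. For $t>0$,

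$$\sup_{x>0}\frac{\varphi_t(x)}{\ell(x)}=\frac{4}{e^2t}-1,$$

which is finite for each $t$ and unbounded as $t\downarrow0$.

## 5. SUMMARY

With infinitely many criteria, stability of the single-objective problems gives a trade-off bound for each criterion, whereas proper efficiency requires one bound for all. Theorem 1 supplies this common bound for concave criteria in finitely many variables under condition (L), and so extends the theorem of Benson and Morin to arbitrary index sets. Corollary 1 recovers the weighted-sum characterization for compact continuous families that are concave on an open convex set containing the feasible set. Under assumption (A), Theorem 2 supplies the common bound on every compact feasible set without convexity. In that setting $n$ generic tests suffice at a prescribed point, and $\lceil3n/2\rceil$ suffice at all efficient points at once. Both numbers are optimal for $n\ge2$.
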